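# Observation Channels That Allow Consistent Learning from Noise Samples in Discounted Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven stochastic control, the dynamics and the sensor are often known while the law of the system noise must be learned from samples. Kara and Yüksel showed that the empirical model is consistent when the observation channel is perfect or continuous in total variation. We determine how far this assumption can be relaxed when any learning method is allowed. We consider discounted problems on $\mathbb R^m$ with continuous dynamics, bounded continuous cost, compact action set, a known channel and an arbitrary noise law. Asymptotically optimal policies can be learned for all such systems if and only if all one-stage Bayes risks of the channel are upper semicontinuous in the prior. The optimal cost can be estimated for all such systems if and only if these risks are either all upper semicontinuous or all lower semicontinuous. In particular, weak continuity of the channel suffices for both tasks. For policy learning with finitely many channel outputs, total variation continuity cannot be relaxed at all. Every discontinuous channel of this kind admits a smooth system with additive noise on which every learning rule, for some noise law, almost surely loses a fixed amount at every sample size.

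## 1. Introduction

### 1.1. Preliminaries

We ask which sensors allow a partially observed control problem to be solved from samples of its system noise.

Let $\mathbb X=\mathbb R^m$ and let $\mathbb Y$ be a Borel subset of a Euclidean space. The channel $Q$ is an arbitrary stochastic kernel from $\mathbb X$ to $\mathbb Y$, and we write $Q_x=Q(\cdot|x)$. The system is
$$X_0\sim P,\qquad X_{t+1}=f(X_t,U_t,W_t),\qquad Y_t\sim Q_{X_t},\qquad U_t=\gamma_t(Y_0,\dots,Y_t).$$
The $W_t$ are i.i.d. with law $\mu$, the channel is memoryless, and a policy $\gamma$ is a sequence of Borel maps $\gamma_t$. For a fixed $\beta\in(0,1)$, put
$$J(\mu,\gamma)=E\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad J^*(\mu)=\inf_\gamma J(\mu,\gamma).$$

**Assumption 1.1.**

- (a) The action set $\mathbb U$ is a compact subset, and the noise space $\mathbb W$ a Borel subset, of a Euclidean space.
- (b) The map $f:\mathbb X\times\mathbb U\times\mathbb W\to\mathbb X$ is continuous.
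- (c) The cost $c$ is bounded and continuous.

We call such a tuple $(\mathbb U,\mathbb W,f,c,P)$ a *continuous system*. The designer knows the system and the channel, but not $\mu$. Before operation, the designer receives $n$ independent samples from $\mu$ and an independent random seed. If $f$ is one-to-one in $w$, the samples can be recovered from $n$ recorded state transitions.

A *learning rule* maps these data to a policy $\hat\gamma_n$, jointly measurably in the data and the observations. A *cost estimator* maps them measurably to a number $\hat J_n$. They are *consistent* if, respectively,
$$J(\mu,\hat\gamma_n)\to J^*(\mu),\qquad \hat J_n\to J^*(\mu)$$
in probability for every $\mu\in\mathcal P(\mathbb W)$. They are *strongly consistent* if the convergence is almost sure.

**Problem 1: Learning a policy.** For which channels does every continuous system have a consistent learning rule?

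**Problem 2: Estimating the optimal cost.** For which channels does every continuous system have a consistent cost estimator?

Spaces of probability measures carry the weak topology. We write $z(\phi)=\int\phi\,dz$ and $\|z-z'\|=\sup_{|\phi|\le1}|z(\phi)-z'(\phi)|$.

### 1.2. Literature review

Kara and Yüksel [10, Problem P3] raised both questions for designs that treat an estimated model as correct. For bounded continuous dynamics invertible in the noise, they proved consistency of the empirical model when $Q$ is perfect or continuous in total variation [10, Corollary 5.2]. For arbitrary channels, they proved consistency of a smoothed model when $\mu$ has a continuous density [10, Corollary 5.3].

Later work gives rates under more regularity. Fully observed models are treated in [17, 20]. For partially observed models, [5] bounds the loss by Wasserstein model errors when the channel is Lipschitz in total variation. Quantized sensors are studied in [7], where continuity is obtained when the cell boundaries have probability zero. Near optimality of quantized actions is proved in [15] when the filter is weakly continuous.

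The counterexamples in [5, 8, 10, 19] show that filters or optimal costs can be discontinuous. They do not exclude other ways of using the data. The lower bounds in [3, 13] apply to all algorithms, but concern sample complexity in finite or linear Gaussian models. To our knowledge, neither problem above has been answered.

Several ideas below come from earlier work:

- Singular laws with random digits were used by Devroye and Györfi [6] to rule out universal estimation in total variation.
- Topological criteria for consistent inference go back to Le Cam and Schwartz [12]; see also [4].
- Our auxiliary problems maximize a probability over a family of sets, a task studied in [1].
- Comparing policies on fixed noise sequences is the method of Ng and Jordan [14].
- Upper semicontinuity through continuous decision rules appears in [18, 19]. Dependence on priors is studied in [9].

### 1.3. Regularity criteria for channels and some examples

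A *loss* is a finite family $\ell=(\ell_1,\dots,\ell_k)$ of bounded continuous functions on $\mathbb X$. Let $X\sim\pi$ and $Y\sim Q_X$, and let $\eta_\pi$ be the law of the posterior distribution of $X$ given $Y$. The Bayes risk is
$$R_\ell(\pi)=\inf_{j:\mathbb Y\to\{1,\dots,k\}}E\,\ell_{j(Y)}(X)=\int\min_jz(\ell_j)\,\eta_\pi(dz).$$

**Definition 1.** The channel is *upper regular* if every $R_\ell$ is upper semicontinuous on $\mathcal P(\mathbb X)$. It is *lower regular* if every $R_\ell$ is lower semicontinuous.

Every weakly continuous channel is upper regular (Proposition 4.1). This includes $Y=g(X,V)$ with $g$ continuous in $x$ and $V$ of any law.

The empirical model can fail for such channels. Let $X_{t+1}=W_t$ be uniform on $[0,1]^2$, observe the first coordinate, and estimate the second in mean square. The empirical model predicts zero error at each time $t\ge1$, whereas the optimal error is $1/12$.

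Three scalar threshold sensors exhibit the possible answers to Problems 1 and 2.

| Sensor | Regularity | Policies always learnable | Cost always estimable |
|---|---|---|---|
| $Y=X\,1_{\{\lvert X\rvert>1\}}$ | upper | yes | yes |
| $Y=X\,1_{\{\lvert X\rvert\ge1\}}$ | lower, not upper | no | yes |
| $Y=1_{\{\lvert X\rvert\le1\}}$ | neither | no | no |

### 1.4. Summary of results and contributions

- Every continuous system has a consistent learning rule if and only if $Q$ is upper regular (Theorems 2.3 and 2.6).
- Every continuous system has a consistent cost estimator if and only if $Q$ is upper regular or lower regular (Theorems 3.3 and 3.4). In both characterizations, strong consistency is then available.
- A noiseless sensor $Y=g(X)$ is upper regular exactly when $\{(x,x'):g(x)=g(x')\}$ is closed. It is lower regular exactly when each level set of $g$ is open or a singleton (Proposition 4.1).
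- For channels with locally precompact range in total variation, including all channels with finite $\mathbb Y$, the continuity assumption of [10] is necessary for policy learning. This holds already for smooth systems with additive noise (Theorem 4.3).

The two general characterizations range over all continuous $f$. The counterexamples of Section 4 are also one-to-one in the noise, as in [10].

## 2. Consistent Learning of Optimal Policies

### 2.1. Absence of consistency without upper regularity

We construct a system in which one action makes the next observation more useful, but no finite sample locates that action.

Let
$$K=\Big\{\sum_{j\ge1}a_j10^{-j}:a_j\in\{0,1\}\Big\},$$
and let $\lambda$ be the law on $K$ with independent fair digits. For $\theta\in K$, let $\nu_\theta$ be the law of $Z-\theta$ with $Z\sim\lambda$. Thus $\nu_\theta(K-\theta)=1$.

**Lemma 2.1.** *Let $\Theta\sim\lambda$, and given $\Theta$ let $\xi_1,\dots,\xi_n$ be i.i.d. with law $\nu_\Theta$. Let $\hat u$ be a real measurable function of this sample and of independent auxiliary variables. Then $\nu_\Theta(K-\hat u)=0$ almost surely.*

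*Proof.* Decimal expansions with digits in $\{-2,\dots,2\}$ are unique, since $4\sum_{j\ge1}10^{-j}<1$. So observing $\xi_i$ is equivalent to observing its digits in $\{-1,0,1\}$.

At each position, all $n$ observed digits vanish with probability $2^{-n}$, independently of the other positions. Almost surely this happens infinitely often. Given the sample, the digits of $\Theta$ are independent, and they remain fair at these positions.

Let $\bar\nu=E[\nu_\Theta\mid\xi_1,\dots,\xi_n]$. Under $\bar\nu$ the digits are independent, and infinitely many of them take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The difference of two independent draws from $\bar\nu$ therefore has a digit equal to $2$ almost surely, so it is not in $K-K$. It follows that $\bar\nu(K-u)^2=0$ simultaneously for all real $u$. Hence $E\,\nu_\Theta(K-\hat u)=E\,\bar\nu(K-\hat u)=0$. ∎

The next lemma, proved in Appendix A.1, realizes a jump of a Bayes risk through a continuous map.

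**Lemma 2.2.** *Suppose $\pi_n\to\pi$ and $R_\ell(\pi_n)-R_\ell(\pi)\to\Delta_0\ne0$. There is $\Delta\neq0$, of the same sign as $\Delta_0$, with the following property. For each $\epsilon>0$ there are a compact $\Omega\subset\mathbb R^2$, a law $\rho$ on $\Omega$ and a continuous $h:[0,1]\times\Omega\to\mathbb X$ such that $r(d)=R_\ell(\rho\circ h(d,\cdot)^{-1})$ satisfies*
$$r(d)\ge r(0)+\Delta-\epsilon\quad(0<d\le1),\qquad r(1/k)\le r(0)+\Delta+\epsilon\quad(k\in\mathbb N).$$

Given a loss $\ell$, let $\bar\ell(x,u)$, $u\in[0,1]$, interpolate $\ell_1(x),\dots,\ell_k(x)$ piecewise linearly. Since $\min_uz(\bar\ell(\cdot,u))=\min_jz(\ell_j)$, this does not change the Bayes risk.

**Theorem 2.3.** *Suppose $Q$ is not upper regular. There are a continuous system with $\mathbb U=[0,1]$ and compact $\mathbb W$, noise laws $(\mu_\theta)_{\theta\in K}$ that are translates of one another, and $\delta>0$ with the following property. For every learning rule and $\lambda$-almost every $\theta$, almost surely,*
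$$J(\mu_\theta,\hat\gamma_n)\ge J^*(\mu_\theta)+\delta\qquad\text{for all }n.\tag{2.1}$$

*Proof.* Apply Lemma 2.2 to a positive jump, with $\epsilon=\Delta/2$. Let $B$ be a closed ball containing the range of $h$, and choose distinct points $a,a_\dagger\notin B$. Put $X_0=a$, $\mathbb W=[-1,1]\times\Omega$ and $\mu_\theta=\nu_\theta\otimes\rho$. Define
$$f(a,u,(\xi,\omega))=h\big(\min\{1,\operatorname{dist}(u+\xi,K)\},\omega\big),$$
and let $f=a_\dagger$ for states in $B\cup\{a_\dagger\}$. Let $c=\bar\ell$ on $B$ and $c=0$ at $a$ and $a_\dagger$. Tietze's theorem extends $f$ and $c$ to bounded continuous maps. Only time $1$ contributes to the cost.

Choosing $U_0=\theta$ and then a Bayes rule gives $J^*(\mu_\theta)\le\beta r(0)$.

Now let $\gamma$ satisfy $\nu_\theta(K-\gamma_0(y))=0$ for $Q_a$-almost every $y$. Since $K$ is closed, the first argument $d$ of $h$ is almost surely positive. Given $Y_0$ and $\xi$, the state $X_1$ has the law of $h(d,\cdot)$, and $U_1$ is a function of $Y_1$. Therefore
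$$J(\mu_\theta,\gamma)\ge\beta\big(r(0)+\Delta/2\big).$$

Apply Lemma 2.1 to the first action of $\hat\gamma_n$. The auxiliary variables are $Y_0$, the seed and the $\Omega$-components of the sample. By Fubini's theorem, for $\lambda$-almost every $\theta$, almost surely, every $\hat\gamma_n$ satisfies the condition of the preceding paragraph. Take $\delta=\beta\Delta/2$. ∎

### 2.2. A sufficient condition for consistency

We first pass from one stage to the infinite horizon. The following lemma is proved in Appendix A.2.

**Lemma 2.4.** *Let $\Phi:\mathcal P(\mathbb X)\times\mathcal P(\mathbb W)\to\mathbb R$ be bounded and concave in its first argument. If $Q$ is upper regular and $\Phi$ is upper semicontinuous, then*
$$(\pi,\mu)\mapsto\int\Phi(z,\mu)\,\eta_\pi(dz)$$
*is upper semicontinuous. The same holds with "lower" in place of "upper" throughout.*

Fix a countable dense set $\mathbb U_0\subset\mathbb U$.

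**Proposition 2.5.** *Let Assumption 1.1 hold.*

- *(i) If $Q$ is upper regular, then $J^*$ is upper semicontinuous, and restricting the actions to $\mathbb U_0$ does not change $J^*$.*
- *(ii) If $Q$ is lower regular, then $J^*$ is lower semicontinuous.*

*Proof.* For $\mathbb A\in\{\mathbb U,\mathbb U_0\}$, let $V_t^{\mathbb A}(\pi,\mu)$ be the optimal $t$-stage cost with prior $\pi$ and actions in $\mathbb A$. It is bounded. It is also concave in $\pi$, being an infimum of affine functions.

Let $S(z,u,\mu)$ be the law of $f(X,u,W)$ for $(X,W)\sim z\otimes\mu$. This map is jointly continuous and affine in $z$. Dynamic programming for Borel models [2, Chapters 8 and 10] gives $V_0^{\mathbb A}=0$ and
$$V_{t+1}^{\mathbb A}(\pi,\mu)=\int\inf_{u\in\mathbb A}\Big[z(c(\cdot,u))+\beta V_t^{\mathbb A}\big(S(z,u,\mu),\mu\big)\Big]\eta_\pi(dz).$$
The universally measurable policies used there can, for fixed $\pi$ and $\mu$, be made Borel by changes on null sets.

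For (i), assume that $V_t^{\mathbb U}=V_t^{\mathbb U_0}$ is jointly upper semicontinuous. The bracket is then upper semicontinuous in $(z,u,\mu)$, so its infima over $\mathbb U$ and $\mathbb U_0$ coincide. The common infimum is upper semicontinuous and concave in $z$. Lemma 2.4 completes the induction.

For (ii), an infimum over the compact set $\mathbb U$ preserves joint lower semicontinuity, and Lemma 2.4 applies again.

In both cases the finite horizon costs converge uniformly as $t\to\infty$. ∎

**Theorem 2.6.** *If $Q$ is upper regular, every continuous system has a strongly consistent learning rule.*

*Proof.* We may assume $0\le c\le1$. For each $t$, fix a countable algebra generating the Borel sets of $\mathbb Y^{t+1}$. Consider the policies whose $t$-th map takes finitely many values in $\mathbb U_0$, on sets of this algebra, and which use one fixed action from some time on. They form a countable set $\{\gamma^1,\gamma^2,\dots\}$. We claim that
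$$\inf_jJ(\mu,\gamma^j)=J^*(\mu)\qquad\text{for every }\mu.\tag{2.2}$$

Let $\gamma$ be any $\mathbb U_0$-valued policy, and fix $T$ and $\epsilon>0$. Approximating Borel sets by sets of the algebras gives some $\gamma^j$ whose first $T$ maps agree with those of $\gamma$ with probability at least $1-\epsilon$, under the law induced by $\mu$ and $\gamma$. Couple the two controlled processes until their actions first differ. Their costs then differ by at most $(\epsilon+\beta^T)/(1-\beta)$. With Proposition 2.5(i), this proves (2.2).

Put $k=\lfloor\sqrt n\rfloor$ and split the first $k^2$ samples into $k$ blocks of length $k$. For a policy $\gamma$ and a block, compute the expected $k$-stage discounted cost when the noise sequence equals that block. Let $\tilde J_k(\gamma)$ be the average over the blocks. Its mean is within $\beta^k/(1-\beta)$ of $J(\mu,\gamma)$. Hoeffding's inequality gives
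$$\Pr\Big(\max_{j\le k}|\tilde J_k(\gamma^j)-E\tilde J_k(\gamma^j)|>\epsilon\Big)\le2k\,e^{-2k\epsilon^2(1-\beta)^2}.$$
By the Borel–Cantelli lemma, $\max_{j\le k}|\tilde J_k(\gamma^j)-J(\mu,\gamma^j)|\to0$ almost surely. Let $\hat\gamma_n$ be the first minimizer of $\tilde J_k$ among $\gamma^1,\dots,\gamma^k$. Strong consistency follows from (2.2). ∎

**Remark 2.1.** If $\mathbb U$ is finite, then $\mathbb U_0=\mathbb U$ and the proof works for every channel. Also, the list of policies does not depend on $Q$. The proof therefore covers $Y=g(X,V)$, with $g$ continuous in $x$, when the law of $V$ is unknown and sampled too.

**Remark 2.2.** A consistent learning rule yields a consistent cost estimator: learn from half of the sample, and evaluate the policy by block averages on the other half.

## 3. Consistent Estimation of the Optimal Cost

### 3.1. Absence of consistency when both regularity conditions fail

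For $C\subset[0,1]^2$, write $C_u=\{\xi:(u,\xi)\in C\}$.

**Lemma 3.1.** *There are a closed set $C\subset[0,1]^2$ with $C_0=[0,1]$ and two families $\mathcal N_0,\mathcal N_1\subset\mathcal P([0,1])$ such that:*

- *(i) If $\nu\in\mathcal N_1$, then $\nu(C_u)=1$ for some $u\in\bigcup_{k\ge1}[4^{-k},2\cdot4^{-k}]$.*
- *(ii) If $\nu\in\mathcal N_0$, then $\nu(C_u)=0$ for every $u>0$.*
- *(iii) No sequence of randomized tests based on i.i.d. samples identifies the family with error probability tending to zero for every $\nu\in\mathcal N_0\cup\mathcal N_1$.*

*Proof.* Fix integers $n_j\ge j$. Split the binary digits of $\xi$ into consecutive blocks of lengths $n_j+1$. Call the first $n_j$ bits of block $j$ its *address* and the last bit its *answer*. A *table* is a sequence $b=(b_j)$ of maps $b_j:\{0,1\}^{n_j}\to\{0,1\}$. Block $j$ *matches* $b$ if its answer is the value of $b_j$ at its address.

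The tables form a Cantor space. For each $k$, choose a topological embedding $\iota_k$ of this space into $[4^{-k},2\cdot4^{-k}]$. Let $C$ consist of $\{0\}\times[0,1]$ and all pairs $(\iota_k(b),\xi)$ such that some binary expansion of $\xi$ matches $b$ in all blocks $j\ge k$. For each $k$ these pairs form a compact set. As $k\to\infty$, these sets accumulate only on $\{0\}\times[0,1]$, so $C$ is closed.

For $A\subset\mathbb N$ and a table $b$, define $\nu_{A,b}$ as follows. The blocks are independent and have uniform addresses. Block $j$ matches $b$ if $j\in A$, and has an independent fair answer otherwise. These laws are nonatomic, so ambiguous expansions have probability zero.

Let $\mathcal N_1$ contain the laws with $A$ cofinite, and $\mathcal N_0$ the others. For (i), take $u=\iota_k(b)$ with $k$ large. For (ii), either $C_u$ is empty, or membership in it prescribes infinitely many independent fair bits.

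For (iii), let $p_n(A)$ be the probability that the $n$-th test chooses $\mathcal N_1$ under $\nu_{A,b}$, averaged over tables with independent fair entries. Under this average, different block positions of the sample are independent. If the $n$ addresses in block $j$ are distinct, their answers are independent fair bits whether or not $j\in A$. Thus, if $A$ and $A'$ agree on $\{1,\dots,N\}$,
$$|p_n(A)-p_n(A')|\le n^2\sum_{j>N}2^{-j}.$$
So $p_n$ is continuous on the Cantor space of subsets of $\mathbb N$.

If the tests were consistent, dominated convergence would give $p_n(A)\to1_{\{A\text{ cofinite}\}}$ for every $A$. This limit is nowhere continuous. But a pointwise limit of continuous real functions on a complete metric space has a continuity point, by Baire's theorem. ∎

We will use one positive and one negative jump of a Bayes risk. They may occur in the same region of the state space, and $c$ does not depend on time. Both jumps must therefore come from the same loss. The next lemma, proved in Appendix A.3, provides this.

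**Lemma 3.2.** *If $Q$ is neither upper nor lower regular, then a single Bayes risk $R_\ell$ is neither upper nor lower semicontinuous.*

**Theorem 3.3.** *If $Q$ is neither upper nor lower regular, some continuous system with $\mathbb U=[0,1]$ and compact $\mathbb W$ has no consistent cost estimator.*

*Proof.* Take $\ell$ from Lemma 3.2. Lemma 2.2 gives numbers $\Delta_1>0>\Delta_2$ for its two jumps. Put
$$\kappa_1=\beta/2,\qquad\kappa_2=\beta^2/2,\qquad\epsilon=\tfrac14\min\{\kappa_1\Delta_1,\kappa_2|\Delta_2|\},$$
and let $(\Omega_i,\rho_i,h_i,r_i)$, $i=1,2$, be the corresponding objects.

With $C$ from Lemma 3.1, let $d_1(u,\xi)=\min\{1,\operatorname{dist}((u,\xi),C)\}$. Choose a continuous $d_2:[0,1]\to[0,1]$ that vanishes only at $0$ and equals $1/k$ on $[4^{-k},2\cdot4^{-k}]$.

The noise is $w=(\xi,\sigma,\omega_1,\omega_2)$, with law
$$\mu_\nu=\nu\otimes\operatorname{Unif}\{1,2\}\otimes\rho_1\otimes\rho_2.$$
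Let $B$ be a closed ball containing the ranges of $h_1$ and $h_2$. Outside $B$, choose points $a,a_\dagger$ and a nondegenerate segment $\{s(v):0\le v\le1\}$, all mutually disjoint. Put $X_0=a$ and
$$f(a,u,w)=\begin{cases}h_1(d_1(u,\xi),\omega_1),&\sigma=1,\\ s(u),&\sigma=2,\end{cases}\qquad f(s(v),u,w)=h_2(d_2(v),\omega_2).$$
Let $f=a_\dagger$ for states in $B\cup\{a_\dagger\}$. Let $c=\bar\ell$ on $B$, and $c=0$ on the segment and at $a,a_\dagger$. Extend both maps by Tietze's theorem.

If the first noise value has $\sigma=1$, cost is incurred only at time $1$. Otherwise it is incurred only at time $2$. Condition on $Y_0$, so that $U_0=u$ is fixed. In the first case, the expected stage cost given $\xi$ is at least $r_1(d_1(u,\xi))$. In the second, the expected stage cost given $Y_1$ is at least $r_2(d_2(u))$.

Put $J_0=\kappa_1r_1(0)+\kappa_2(r_2(0)+\Delta_2)$. For $\nu\in\mathcal N_1$, use the action from Lemma 3.1(i), followed by the two Bayes rules. This gives
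$$J^*(\mu_\nu)\le J_0+\epsilon.$$

Now let $\nu\in\mathcal N_0$. If $u>0$, then $d_1(u,\xi)>0$ almost surely, and the cost is at least $J_0+\kappa_1\Delta_1-\epsilon$. If $u=0$, then $d_1=d_2=0$, and the cost is at least $J_0+\kappa_2|\Delta_2|$. Hence
$$J^*(\mu_\nu)\ge J_0+3\epsilon.$$

Samples from $\mu_\nu$ can be generated from samples from $\nu$. Comparing a consistent estimator with $J_0+2\epsilon$ would therefore contradict Lemma 3.1(iii). ∎

### 3.2. A sufficient condition for consistency

**Theorem 3.4.** *If $Q$ is upper regular or lower regular, every continuous system has a strongly consistent cost estimator.*

*Proof.* By Proposition 2.5, one of $J^*$ and $-J^*$ is lower semicontinuous. Call it $H$. Choose continuous $\phi_i:\mathbb W\to[0,1]$ such that
$$D(\mu,\nu)=\sum_{i\ge1}2^{-i}|\mu(\phi_i)-\nu(\phi_i)|$$
metrizes weak convergence. Define
$$H_n(\mu)=\inf_\nu\{H(\nu)+n^{1/4}D(\nu,\mu)\}.$$
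Then $H_n$ is $n^{1/4}$-Lipschitz. Since $H$ is bounded and lower semicontinuous, $H_n\uparrow H$.

For the empirical measure $\mu_n$, Hoeffding's inequality gives
$$\Pr\big(D(\mu_n,\mu)>n^{-1/3}+2^{-n}\big)\le2n\,e^{-2n^{1/3}}.$$
So $n^{1/4}D(\mu_n,\mu)\to0$, and hence $H_n(\mu_n)\to H(\mu)$, almost surely. ∎

## 4. Implications for Common Sensor and Noise Models

### 4.1. Weakly continuous and noiseless sensors

**Proposition 4.1.** *Every weakly continuous channel is upper regular. If $Q_x=\delta_{g(x)}$ with $g$ Borel, then:*

- *(i) $Q$ is upper regular if and only if $\mathcal E=\{(x,x'):g(x)=g(x')\}$ is closed.*
- *(ii) $Q$ is lower regular if and only if each level set of $g$ is open or a singleton.*

*Proof.* A Bayes rule can be approximated, in $L^1$ of the law of $Y$, by continuous maps from $\mathbb Y$ to the simplex of randomized decisions. If $Q$ is weakly continuous, the risk of such a map is continuous in $\pi$. Thus $R_\ell$ is an infimum of continuous functions.

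Now let $Q_x=\delta_{g(x)}$. For $x\ne x'$, choose a loss equal to $(0,1)$ near $x$ and to $(1,0)$ near $x'$. For $(a,a')$ near $(x,x')$,
$$R_\ell\big(\tfrac12\delta_a+\tfrac12\delta_{a'}\big)=\tfrac12\,1_{\mathcal E}(a,a').$$
Upper regularity therefore makes $\mathcal E$ closed. Lower regularity makes its off-diagonal part open, so every level set with two points is open.

Conversely, suppose $\mathcal E$ is closed. We may assume $0\le\ell_j\le1$. Fix $\pi$, a Bayes rule for $\pi$, and $\epsilon>0$. Choose compact sets $K_j$ of states at which the rule decides $j$, with total mass at least $1-\epsilon$. There are open sets $O_j\supset K_j$ such that $O_i\times O_j$ misses $\mathcal E$ for $i\ne j$.

The sets $g(O_j)$ are disjoint and analytic, so they lie in disjoint Borel sets, by Lusin's separation theorem [11]. Hence some Borel rule decides $j$ throughout $O_j$. Its loss is at most $1-\sum_j1_{O_j}(1-\ell_j)$. This function is upper semicontinuous, and its $\pi$-integral is at most $R_\ell(\pi)+\epsilon$. The portmanteau theorem proves (i).

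For (ii), let $O_1,O_2,\dots$ be the open level sets. On the complement of their union, $g$ is one-to-one, so it has a Borel image and a Borel inverse, by the Lusin–Souslin theorem [11]. With $\underline\ell=\min_j\ell_j$,
$$R_\ell(\pi)=\pi(\underline\ell)+\sum_i\min_j\int_{O_i}(\ell_j-\underline\ell)\,d\pi.$$
The first term is continuous. The others are nonnegative and lower semicontinuous. ∎

This verifies the table in Section 1.3. Since $\mathbb R^m$ is connected, it also shows that a nonconstant finite quantizer with no singleton cell is neither upper nor lower regular.

### 4.2. Absence of consistency for smooth systems with additive noise

Say that $Q$ has *locally precompact range* if $\{Q_x:|x|\le R\}$ is relatively compact in total variation for every $R$. This holds if $\mathbb Y$ is finite. It also holds if $Y=g(X)+V$, with $g$ Borel and locally bounded and $V$ having a density. The next lemma is proved in Appendix A.4.

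**Lemma 4.2.** *Suppose $Q$ has locally precompact range and is not continuous in total variation. There are $x\ne x'$, vectors $v_n\to0$ and $\alpha>0$ such that*
$$\|Q_x-Q_{x'}\|\ge4\alpha,\qquad\|Q_{x+v_n}-Q_{x'+v_n}\|\le2\alpha\quad\text{for all }n.$$

**Theorem 4.3.** *Let $Q$ have locally precompact range. Then every continuous system has a consistent learning rule if and only if $Q$ is continuous in total variation.*

*If it is not, there are bounded $C^\infty$ maps $F$ and $c$, a system*
$$X_{t+1}=F(X_t,U_t)+W_t,\qquad U_t\in[0,1],$$
*noise laws $(\mu_\theta)_{\theta\in K}$ on a common compact set, and $\delta>0$ such that, for every learning rule and $\lambda$-almost every $\theta$, (2.1) holds almost surely.*

*Proof.* Sufficiency follows from Proposition 4.1 and Theorem 2.6. For the converse, take the objects of Lemma 4.2. We may assume $|v_n|\le\tau:=\min\{1,|x-x'|/3\}$.

Let $I_1,I_2,\dots$ be the components of $(-2,2)\setminus K$. Since $\lambda$ is nonatomic, short intervals have uniformly small mass. We can thus choose $\chi_i\in C_c^\infty(I_i)$, with $0\le\chi_i\le1$, so that every translate of
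$$N=\bigcup_i\{s\in I_i:\chi_i(s)\ne1\}$$
has $\lambda$-measure at most $\alpha/2$. Next choose indices $k_i$ with $|v_{k_i}|\,\|\chi_i\|_{C^i}\le2^{-i}$, and put $G=\sum_i\chi_iv_{k_i}$. Then $G$ is smooth, $|G|\le\tau$, and $G=0$ on $K$. On $(-2,2)\setminus(K\cup N)$, it takes values among the $v_n$.

Let $e$ be the first unit vector and $L=4(|x|+|x'|+3)$. For $j=0,\dots,6$, let $B_j$ be the closed ball with center $jLe$ and radius $L/4$. Put $X_0=6Le$, and choose a bounded smooth $F$ with
$$F(z,u)=\begin{cases}(2L+u)e,&z\in B_6,\\ G(z_1-3L),&z\in B_3,\\ 4Le,&z\in B_0\cup B_1\cup B_2\cup B_4\cup B_5.\end{cases}$$

Under $\mu_\theta$, the noise equals $x$, $x'$ or $(L+\xi)e$ with $\xi\sim\nu_\theta$, each with probability $1/3$. Let $c(z,u)=1-(2u-1)\psi(z)$. Here $\psi$ is smooth, supported in $B_0$ and bounded by $1$. It equals $1$ within distance $\tau$ of $x$, and $-1$ within distance $\tau$ of $x'$.

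The state can be in $B_0$ only at time $2$. This happens exactly when $W_0=(L+\xi)e$ and $W_1\in\{x,x'\}$, and then $X_2=G(U_0+\xi)+W_1$. Conditioning on $Y_0$, $W_0$ and $Y_1$ gives
$$\frac1{1-\beta}-J(\mu_\theta,\gamma)\le\frac{\beta^2}9\,E\,\big\|Q_{x+G(U_0+\xi)}-Q_{x'+G(U_0+\xi)}\big\|,$$
where $\xi\sim\nu_\theta$ is independent of $U_0$.

If $U_0=\theta$, then $G(U_0+\xi)=0$. The optimal test between $Q_x$ and $Q_{x'}$ attains the bound, which is then at least $4\alpha\beta^2/9$.

For a learned policy, apply Lemma 2.1 as in Theorem 2.3. Then $U_0+\xi$ lies in $K$ with probability zero, and in $N$ with probability at most $\alpha/2$. The expectation above is at most $2\alpha+2(\alpha/2)=3\alpha$. This proves (2.1) with $\delta=\alpha\beta^2/9$. ∎

Cost estimation can also fail for a smooth additive system.

**Example 4.1.** Let $m=1$, $Y=1_{\{|X|\le1\}}$, $\mathbb U=[0,1]$ and $X_0=100$. Take $C$ from Lemma 3.1 and a smooth $g:\mathbb R^2\to[0,1]$ with zero set $C$. Let $X_{t+1}=F(X_t,U_t)+W_t$, where $F$ is bounded and smooth, equals $60$ for states in $[-2,30]\cup[60,80]$, and satisfies
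$$F(100,u)=30,\qquad F(40+\xi,u)=1+g(u,\xi)\ \ (0\le\xi\le1),\qquad F(50,u)=-1-u.$$
Under $\mu_\nu$, the noise equals $0$, $20$ or $10+\xi$ with $\xi\sim\nu$, each with probability $1/3$. Let $c(x,u)=1-u\psi(x)$, where $\psi$ is smooth, supported in $[-3,3]$, equal to $1$ on $[1,2]$ and equal to $-1$ on $[-2,-1]$.

The state can meet the support of $\psi$ only at time $2$. Since $Y_0=Y_1=0$, the action $U_1=u$ is a constant, and
$$E[\psi(X_2);Y_2=1]=-E[\psi(X_2);Y_2=0]=\tfrac19\big(\nu(C_u)-1_{\{u=0\}}\big).$$
Optimizing over $U_2$ and $u$ gives
$$J^*(\mu_\nu)=\frac1{1-\beta}-\frac{\beta^2}9\sup_{u>0}\nu(C_u).$$
By Lemma 3.1, there is no consistent cost estimator. By Remark 2.2, there is no consistent learning rule either. ⋄

### 4.3. Absence of consistency for noise that almost has a density

A planar law that gives mass $O(r^2)$ to every square of side $r$ has a density. The next example shows that, for arbitrary channels, no unbounded extra factor can be allowed in this condition. This limits extensions of [10, Corollary 5.3].

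**Example 4.2.** Let $\varphi\ge1$ satisfy $\varphi(r)\to\infty$ as $r\to0$. In Lemma 3.1, choose $n_j$ so large that $\varphi(r)\ge2^j$ for $r\le2^{-n_j}$. If exactly $j$ blocks end within the first $N$ digits, a dyadic interval of length $2^{-N}$ has mass at most $2^{j-N}$. So every $\nu\in\mathcal N_0\cup\mathcal N_1$ gives mass at most $4r\varphi(r)$ to intervals of length $r\le1$. Consequently $\mu_\nu=\nu\otimes\operatorname{Unif}[-1,1]$ gives mass at most $2r^2\varphi(r)$ to coordinate squares of side $r$.

Take actions $(u,u')\in[0,1]^2$, states $(v,\xi,\zeta)\in\mathbb R^3$, $X_0=0$, and the linear dynamics $f(x,(u,u'),w)=(u,w)$. Let
$$Y=1_{\{v>0,\ (v,\xi)\in C,\ \zeta>0\}},$$
and let $c$ be bounded and continuous with $c=1-u'\zeta$ for $|\zeta|\le1$. Optimizing each stage gives
$$J^*(\mu_\nu)=\frac1{1-\beta}-\frac{\beta}{4(1-\beta)}\sup_{u>0}\nu(C_u).$$
As in Example 4.1, neither task can be solved consistently over these noise laws. ⋄

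## 5. Conclusion

For discounted continuous systems with a known channel and sampled noise, semicontinuity of the one-stage Bayes risks determines which channels always permit consistent learning. Policy learning requires upper semicontinuity, while either direction suffices for estimating the optimal cost. The channel assumption of [10] can thus be relaxed to weak continuity and beyond by changing the learning rule. For policy learning with finitely many outputs, it is already exact.

## Appendix A. Technical Results

### A.1. Proof of Lemma 2.2

Let $|\ell_j|\le M$ and put $\pi_\infty=\pi$. Skorokhod's representation gives Borel maps $g_n:[0,1]\to\mathbb X$, $n\le\infty$, with laws $\pi_n$ under Lebesgue measure and $g_n\to g_\infty$ almost everywhere.

Fix $0<\alpha<|\Delta_0|/(4M)$. By the theorems of Lusin and Egorov, there is a compact $\Omega_0\subset[0,1]$ of measure at least $1-\alpha$ on which all $g_n$ are continuous and converge uniformly. Let $\rho_0$ be normalized Lebesgue measure on $\Omega_0$, and let $a_n=R_\ell(\rho_0\circ g_n^{-1})$. Then $|a_n-R_\ell(\pi_n)|\le2M\alpha$. Along a subsequence, $a_n-a_\infty$ converges to some $\Delta\ne0$ with the sign of $\Delta_0$.

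Given $\epsilon$, pass to a tail of this subsequence and renumber, so that $|a_n-a_\infty-\Delta|\le\epsilon/2$ for all finite $n$. Put $\alpha'=\min\{1/2,\epsilon/(4M)\}$. Define $g_s=g_n$ for $s\in[n,n+1-\alpha']$, and interpolate linearly on the remaining intervals. The map $(s,\omega)\mapsto g_s(\omega)$ is continuous on $[1,\infty]\times\Omega_0$. Set
$$\Omega=\Omega_0\times[0,1],\qquad\rho=\rho_0\otimes\operatorname{Leb},\qquad h(d,(\omega,\tau))=g_{1/d+\tau}(\omega).$$

Then $r(0)=a_\infty$. For $d>0$, the map $g_{1/d+\tau}$ equals some $g_n$ with $n\in\mathbb N$, except for a set of $\tau$ of measure $\alpha'$. Conditioning on $\tau$ shows that every rule has risk at least $\inf_{n\in\mathbb N}a_n-2M\alpha'$. For $d=1/k$, the map equals $g_k$ outside such a set, so the Bayes rule for $g_k$ has risk at most $a_k+2M\alpha'$. Both bounds follow. ∎

### A.2. Proof of Lemma 2.4

Let $\mathcal C$ be the convex cone of functions $\Psi(z)=\min_jz(\ell_j)$, where $\ell$ is a loss. If $\pi_n\to\pi$, the laws $\eta_{\pi_n}$ are tight, because their barycenters $\pi_n$ are tight. Each limit point has barycenter $\pi$.

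*Step 1: Jensen's inequality.* Let $\Psi$ be bounded, concave and semicontinuous in either direction on $\mathcal P(\mathbb X)$. Let $Z$ be a random probability measure with mean $z$. We show that $E\Psi(Z)\le\Psi(z)$.

In the upper semicontinuous case, the averages $\bar Z_k$ of independent copies of $Z$ converge weakly to $z$ almost surely. Concavity and the strong law give $\Psi(z)\ge\limsup_k\Psi(\bar Z_k)\ge E\Psi(Z)$.

In the lower semicontinuous case, take finite $\sigma$-fields $\mathcal F_k$ increasing to $\sigma(Z)$. By martingale convergence, $Z_k=E[Z|\mathcal F_k]\to Z$ weakly almost surely. Concavity gives $\Psi(z)\ge E\Psi(Z_k)$, and Fatou's lemma gives the claim.

*Step 2: Comparison.* Suppose $\eta'(\Psi)\le\eta(\Psi)$ for all $\Psi\in\mathcal C$. We show that the same holds for every $\Psi$ as in Step 1.

Regard both laws as measures on $\mathcal P(\bar{\mathbb X})$, where $\bar{\mathbb X}$ is the one-point compactification. Every continuous concave function on this compact convex metrizable set is a uniform limit of finite minima of functions $z(\phi)$, $\phi\in C(\bar{\mathbb X})$. So the inequality holds for all continuous concave functions.

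On such a set, the dilation theorem [16] states that this ordering yields a coupling $Z\sim\eta$, $Z'\sim\eta'$ with $E[Z'|Z]=Z$. Both variables lie in $\mathcal P(\mathbb X)$ almost surely. Apply Step 1 conditionally on $Z$.

*Step 3: Passage to the limit.* Let $(\pi_n,\mu_n)\to(\pi,\mu)$. It suffices to consider subsequences along which $\eta_{\pi_n}$ converges to some $\eta$. Upper regularity gives $\eta(\Psi)\le\eta_\pi(\Psi)$ on $\mathcal C$. The portmanteau theorem for $\eta_{\pi_n}\otimes\delta_{\mu_n}$ and Step 2 give
$$\limsup_n\int\Phi(z,\mu_n)\,\eta_{\pi_n}(dz)\le\int\Phi(z,\mu)\,\eta(dz)\le\int\Phi(z,\mu)\,\eta_\pi(dz).$$
In the lower case, both inequalities are reversed and the upper limit becomes a lower limit. ∎

### A.3. Proof of Lemma 3.2

Call a signed measure $\Lambda=\eta-\eta_\pi$ a *jump* if $\eta_{\pi_n}\to\eta$ for some sequence $\pi_n\to\pi$. Every jump has total mass zero and barycenter zero. If the lemma fails, then
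$$\Lambda(\Psi)\Lambda'(\Psi)\ge0\qquad\text{for all jumps }\Lambda,\Lambda'\text{ and all }\Psi\in\mathcal C.\tag{A.1}$$
We show that all jumps must then be proportional, and that reweighting the prior makes this impossible.

By hypothesis, there are jumps $\Lambda_1,\Lambda$ and functions $\Psi_1,\Psi_2\in\mathcal C$ with $\Lambda_1(\Psi_1)>0>\Lambda(\Psi_2)$. We must have $\Lambda(\Psi_1)>0$, since otherwise $\Psi_1+t\Psi_2$ violates (A.1) for small $t>0$. Rescale so that $\Lambda(\Psi_1)=1$ and $\Lambda(\Psi_2)=-1$.

Let $\Lambda'$ be any jump. If $\Psi\in\mathcal C$ and $\Lambda(\Psi)=0$, apply (A.1) to $\Psi+t\Psi_1$ and $\Psi+t\Psi_2$ and let $t\downarrow0$. This gives $\Lambda'(\Psi)=0$. In particular,
$$\kappa:=\Lambda'(\Psi_1)=-\Lambda'(\Psi_2)\ge0.$$
Any $\Psi\in\mathcal C$ can be moved into the kernel of $\Lambda$ by adding $|\Lambda(\Psi)|$ times $\Psi_1$ or $\Psi_2$. Hence $\Lambda'=\kappa\Lambda$ on $\mathcal C$.

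Differences of members of $\mathcal C$ with losses in $C(\bar{\mathbb X})$ form a vector lattice that contains the constants and separates points of $\mathcal P(\bar{\mathbb X})$. By the Stone–Weierstrass theorem, $\Lambda'=\kappa\Lambda$ as measures.

Write $\Lambda=\eta-\eta_\pi$. For a continuous $\phi:\mathbb X\to[1,2]$, define $Tz=\phi z/z(\phi)$. This is a homeomorphism of $\mathcal P(\mathbb X)$. Bayes' formula gives, for every prior $\pi'$,
$$\eta_{T\pi'}=\frac1{\pi'(\phi)}\,T_\#\big(z(\phi)\,\eta_{\pi'}(dz)\big),$$
where $T_\#$ denotes the image measure. Therefore $\Lambda'=T_\#(z(\phi)\Lambda(dz))/\pi(\phi)$ is a jump, and it equals $\kappa\Lambda$ for some $\kappa\ge0$.

This transformation preserves the Jordan decomposition. Let $b=\int z\,\Lambda^+(dz)=\int z\,\Lambda^-(dz)$. Comparing barycenters of the positive parts gives
$$\phi\,b=\kappa\,\pi(\phi)\,b.$$
Thus every such $\phi$ is constant on the support of $b$, which must be a single point $x$. Both $\Lambda^+$ and $\Lambda^-$ are then concentrated at $\delta_x$. They have equal mass, so $\Lambda=0$, a contradiction. ∎

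### A.4. Proof of Lemma 4.2

Call a law $q$ an *essential limit* at $x$ if, for every $\epsilon>0$, the set
$$\{z:|z-x|<\epsilon,\ \|Q_z-q\|<\epsilon\}$$
has positive Lebesgue measure.

Suppose no point $x$ has an essential limit other than $Q_x$. Fix $x$ and $\epsilon>0$. In the compact closure of the range of $Q$ near $x$, consider the laws at distance at least $\epsilon$ from $Q_x$. They are covered by finitely many balls whose preimages are null near $x$. Hence $\|Q_z-Q_x\|<\epsilon$ for almost every $z$ in some open neighborhood $O$ of $x$.

The same conclusion holds around each $x''\in O$, and the two neighborhoods overlap in positive measure. So $\|Q_{x''}-Q_x\|<2\epsilon$ for every $x''\in O$. This would make $Q$ continuous in total variation.

Therefore some $x$ has an essential limit $q$ with $5\alpha:=\|q-Q_x\|>0$. Choose $v_n\to0$ with $Q_{x+v_n}\to q$ in total variation.

The range of $Q$ is separable in total variation, so it is dominated by one probability measure $q_0$. Thus $z\mapsto dQ_z/dq_0$ is a bounded strongly measurable map into $L^1(q_0)$. Translations are continuous in $L^1_{\rm loc}(\mathbb R^m;L^1(q_0))$. Along a subsequence, therefore, $\|Q_{z+v_n}-Q_z\|\to0$ for almost every $z$.

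Choose such a point $x'$ in the set $\{z:\|Q_z-q\|<\alpha\}$, which has positive measure. Then $\|Q_x-Q_{x'}\|>4\alpha$, while
$$\|Q_{x+v_n}-Q_{x'+v_n}\|\to\|q-Q_{x'}\|<\alpha.$$
Discarding finitely many terms completes the proof. ∎
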